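# The Stopped Metrically Trimmed Mean as a Minimax Bias Estimator of Location

Claude

*Autonomous unpublished manuscript*

The stopped metrically trimmed mean is obtained by repeating metric trimming from the median and halting at the edge of an interval determined by the data. The model is an unknown symmetric unimodal distribution with an unknown proportion, less than one half, of arbitrary contamination. Throughout this model the estimator has the maximum asymptotic bias $b$ of the median, which is the least possible. Suppose that the symmetric distribution has a smooth, strictly unimodal density, that the support of the contamination is farther than $b$ from the center, and that the retained fraction tends slowly to 0. Then, for every such contamination, the estimator has the smallest asymptotic bias among all estimators sharing the median's maximum bias throughout the model. It strictly improves on the median whenever the median is biased. Its worst bias under contamination beyond a distance $z>b$ is found exactly. This bias is of order $\exp(-3z^2/4)$ in the normal case, and it vanishes for one-sided contamination when $z$ is large enough. An extension to a larger maximum bias is given.

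*AMS subject classifications.* Primary 62F35; secondary 62G05.

*Key words and phrases.* Asymmetric contamination, maximum bias, median, metrically trimmed mean, rejection point.

**1. Introduction.** We observe independent variables $X_1,\dots,X_n$ with common distribution function

$$F=(1-\varepsilon)G(\cdot-\theta)+\varepsilon H,\qquad 0\le\varepsilon<1/2, \tag{1.1}$$

where $G$ is symmetric and unimodal about 0 and $H$ is arbitrary. None of $G$, $H$ and $\varepsilon$ is known, and $\theta$ is to be estimated. Kim (1992) proposed to discard the observations farthest from the median and average the rest. In his examples of asymmetric contamination this metrically trimmed mean usually has a much smaller bias than the median. On the other hand, Huber (1964) showed that the maximum asymptotic bias of the median over $H$,

$$b=b(G,\varepsilon)=\inf\{s\ge0;\ (1-\varepsilon)G(s)\ge1/2\}, \tag{1.2}$$

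cannot be lowered by any translation equivariant estimator, and the metrically trimmed mean can exceed it. We ask whether the gain observed by Kim has to be paid for in the worst case. It does not, and we determine how much can be gained at no cost.

Call an estimator $S_n$ *minimax* if $P(|S_n-\theta|>b+\delta)\to0$ for every $\theta,G,\varepsilon,H$ in (1.1) and every $\delta>0$. In Section 2 we define an estimator by iterating Kim's trimming under a stopping rule. In Section 3 it is shown to be minimax. With a slowly decreasing retained fraction, it is also shown to be the least biased minimax estimator at every $F$ for which $G$ is smooth and strictly unimodal and the support of $H$ avoids $[\theta-b,\theta+b]$.

Section 4 compares it with the median, the trimmed mean and the metrically trimmed mean. For instance, with normal $G$ and $\varepsilon=0.1$, contamination lying on one side beyond 1.69 standard deviations causes no asymptotic bias at all. In Section 5 the least worst-case bias is derived as a function of the distance of the contamination, and the threshold $b$ is shown to be sharp. In Section 6 the maximum bias is allowed to be a multiple of $b$.

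**2. Definition of the stopped metrically trimmed mean.** Distribution functions are identified with their measures. Let $F_n$ be the empirical distribution, $\tilde X$ the sample median and $X_{(1)}\le\dots\le X_{(n)}$ the order statistics. For $0\le\alpha<1$ put $N=n-[\alpha n]$, and let $M_n(x)$ be the average of the $N$ observations nearest to $x$. Resolving ties to the left, we have

$$M_n(x)=\frac1N\sum_{i=j}^{j+N-1}X_{(i)}, \tag{2.1}$$

where $j$ is the least index with $2x\le X_{(j)}+X_{(j+N)}$ and $X_{(n+1)}=\infty$. Kim's estimator is $\tilde X_\alpha=M_n(\tilde X)$. By (2.1), $M_n$ is nondecreasing and takes finitely many values. Hence the sequence $\tilde X,\ M_n(\tilde X),\ M_n(M_n(\tilde X)),\dots$ is monotone and reaches a fixed point $W_n$ in finitely many steps.

To define the stopping rule, call a measure $m$ a *component* if its total mass lies in $(1/2,1]$ and it is symmetric and unimodal about a point $t(m)$. Unimodality means that, apart from a possible atom at $t(m)$, there is a density which is nonincreasing in the distance from $t(m)$. The same meaning is intended in (1.1). Put

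$$b(m)=\inf\{s\ge0;\ m(-\infty,t(m)+s]\ge1/2\}.$$

The function $s\mapsto m(-\infty,t(m)+s]$ is concave on $[0,\infty)$ and its limit exceeds $1/2$. It therefore exceeds $1/2$ for all $s>b(m)$, and by symmetry

$$m(x,\infty)>1/2\quad\text{if and only if}\quad x<t(m)-b(m). \tag{2.2}$$

For $\eta\ge0$, let $\mathscr M(F,\eta)$ be the set of components such that $m(I)\le F(I)+\eta$ for every interval $I$. Define

$$L(F,\eta)=\sup\{t(m)-b(m)\},\qquad U(F,\eta)=\inf\{t(m)+b(m)\}, \tag{2.3}$$

where $m$ ranges over $\mathscr M(F,\eta)$. The argument $\eta$ is omitted when it is 0.

The members of $\mathscr M(F)$ are the components $m\le F$. These are exactly the measures $(1-\varepsilon)G(\cdot-\theta)$ occurring in the various representations (1.1) of $F$. Thus $[L(F),U(F)]$ is the intersection of the intervals $[\theta-b,\theta+b]$ over all representations. By (2.2) it contains every median of $F$.

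Now let $\eta_n=2(n^{-1}\log n)^{1/2}$, $L_n=L(F_n,\eta_n)$, $U_n=U(F_n,\eta_n)$ and

$$J_n=[\min(L_n,\tilde X),\ \max(U_n,\tilde X)].$$

The *stopped metrically trimmed mean* $T_n$ is the point of $J_n$ nearest to $W_n$. In other words, the iteration is followed from the median until it converges or crosses an endpoint of $J_n$. Probabilities involving $T_n$ may be read as outer probabilities.

As an example, take $F=0.9N(0,1)+0.1H$ with $H$ concentrated on $[2,\infty)$. The median of $F$ is $b=0.140$, and Kim's functional with $\alpha=0.2$ is $0.055$. Further trimming leads to 0. The median is the right endpoint of $[L(F),U(F)]$, but it will be seen that 0 lies in the interior. So the iteration is not stopped, and $T_n$ is consistent.

Several ingredients are borrowed. The unstopped iteration is the concentration step of Rousseeuw and Van Driessen (1999), applied to least trimmed squares [Rousseeuw (1984)]. For small $N/n$ it is a form of the mean shift of Fukunaga and Hostetler (1975). Bounding the bias by means of several representations of one $F$ goes back to Huber (1964) and was developed by He and Simpson (1993). Optimizing a functional over a confidence neighborhood of $F_n$ is due to Donoho (1988). Patra and Sen (2016) and Arias-Castro and Jiang (2021) estimate the largest component of a given shape in a mixture. The idea of doing well on part of a model subject to a bound on the maximum risk is that of Hodges and Lehmann (1952).

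Closest in aim is Collins (1976), whose redescending estimators are consistent when $F$ is symmetric in the middle and arbitrary in both tails. Proposition 5.1 shows that no estimator with this property is minimax. Martin and Zamar (1993) and Fraiman, Yohai and Zamar (2001) give up some maximum bias in return for a smaller variance. We know of no earlier result on how far the bias can be reduced when none of the maximum bias is given up.

**3. Maximum bias and optimality.** In all proofs we take $\theta=0$ and write $\mu=(1-\varepsilon)G$. Let $D_n=\sup_I|F_n(I)-F(I)|$, the supremum being over intervals. Massart's (1990) inequality $P(\sup_x|F_n(x)-F(x)|>u)\le2e^{-2nu^2}$ gives $P(D_n>\eta_n)\le2n^{-2}$. When $D_n\le\eta_n$,

$$L(F)\le L_n\le L(F,2\eta_n),\qquad U(F,2\eta_n)\le U_n\le U(F). \tag{3.1}$$

PROPOSITION 3.1. *For every representation* (1.1) *and every $n$ and $\alpha$,*

$$P\bigl(|T_n-\theta|>\max\{b,|\tilde X-\theta|\}\bigr)\le2n^{-2}.$$

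*In particular, $T_n$ is minimax.*

PROOF. We have $\mu\in\mathscr M(F)$. On $D_n\le\eta_n$, (3.1) therefore gives $L_n\ge-b$ and $U_n\le b$, and the inequality follows because $T_n\in J_n$.

By (2.2), $F[b+\delta,\infty)\le1-\mu(-\infty,b+\delta)<1/2$, and likewise on the left. Hence $|\tilde X|<b+\delta$ on $D_n\le\eta_n$ for all $n$ beyond a bound not depending on $H$. □

Thus every error bound of size at least $b$ which holds for the sample median holds for $T_n$, with an added failure probability of at most $2n^{-2}$.

Call $G$ *regular* if it has a continuous density $g$ with a continuous negative derivative on $(0,\infty)$. The normal, $t$, logistic and double exponential distributions are regular. We then write $h=(1-\varepsilon)g$. Since $h>0$, $F$ has a unique median $\xi$.

Let $\mathscr H_z$ be the set of all $H$ giving no mass to $(\theta-z,\theta+z)$. We consider two choices of $\alpha=\alpha_n$:

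$$1-\alpha_n\to0\quad\text{and}\quad(1-\alpha_n)^2/\eta_n\to\infty; \tag{3.2}$$

$$\alpha\text{ is fixed and }1-\alpha<(1-\varepsilon)\{G(z)-G(2b-z)\}. \tag{3.3}$$

The choice $1-\alpha_n=n^{-1/5}$ satisfies (3.2) and uses no knowledge of $G$, $\varepsilon$ or $z$.

PROPOSITION 3.2. *Let $G$ be regular, let $H\in\mathscr H_z$ for some $z>b$, and assume* (3.2) *or* (3.3). *Let $T(F)$ be the point of $[L(F),U(F)]$ nearest to $\theta$. Then $T_n\to T(F)$ almost surely, and every minimax estimator $S_n$ satisfies*

$$P\bigl(|S_n-\theta|\ge|T(F)-\theta|-\delta\bigr)\to1\quad\text{for all }\delta>0. \tag{3.4}$$

*Moreover, if $\xi\ne\theta$, then $|T(F)-\theta|<|\xi-\theta|$.*

PROOF. (i) The iteration. We show that for each $\delta>0$ there is $n_0$, not depending on $H\in\mathscr H_z$, such that

$$|W_n|<\delta\quad\text{whenever }n\ge n_0\text{ and }D_n\le\eta_n. \tag{3.5}$$

Put $\gamma=N/n$. Choose $b'\in(b,z)$ so that $\gamma+\eta_n<\mu(2b'-z,z)$ for large $n$. This is possible under either (3.2) or (3.3). We may suppose $\delta<b'$.

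Let $\delta\le x\le b'$, and let $r$ be the distance from $x$ to its $N$th nearest observation. The interval $(2x-z,z)$ is centered at $x$ and contains more than $N$ observations. Hence $[x-r,x+r]\subset(-z,z)$, where $F=\mu$. It follows that

$$|\mu(x-r,x+r)-\gamma|\le\eta_n,\qquad r\ge(\gamma-\eta_n)/(2h(0)). \tag{3.6}$$

Let $\nu$ be the part of $F_n$ carried by the $N$ retained observations. For $0<s<r$, the mass $\nu(x+s,\infty)$ lies between $F_n(x+s,x+r)$ and $F_n(x+s,x+r]$. It is therefore within $\eta_n$ of $\mu(x+s,x+r)$. The same holds on the left, so

$$\begin{aligned}\gamma\{M_n(x)-x\}&=\int_0^r\{\nu(x+s,\infty)-\nu(-\infty,x-s)\}\,ds\\&\le-\int_0^rs\{h(x-s)-h(x+s)\}\,ds+2r\eta_n.\end{aligned}$$

Let $a>0$ be the minimum of $|h'|$ on $[\delta,z]$. Since $|x-s|\le\max(x,s)$,

$$h(x-s)-h(x+s)\ge h(\max(x,s))-h(x+s)\ge a\min(x,s)\ge a\delta s/z.$$

Thus $\gamma\{M_n(x)-x\}\le-a\delta r^3/(3z)+2r\eta_n$. This is negative for large $n$, by (3.6) and $\gamma^2/\eta_n\to\infty$.

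We have shown that $M_n(x)<x$ on $[\delta,b']$. In the same way $M_n(x)>x$ on $[-b',-\delta]$. Being nondecreasing, $M_n$ maps $[-b',b']$ into itself, and this interval contains $\tilde X$ for large $n$. The fixed point $W_n$ must therefore lie in $(-\delta,\delta)$.

(ii) The interval. Suppose that $\omega_j\to0$, $m_j\in\mathscr M(F,\omega_j)$, $m_j(x_j,\infty)>1/2$ and $x_j\to x$. We claim that, along a subsequence, $t(m_j)$ converges to some $t$, and that there is $m\in\mathscr M(F)$ with

$$t(m)=t,\qquad m[x,\infty)\ge1/2,\qquad t-b(m)\ge x. \tag{3.7}$$

The tails of $m_j$ exceed those of $F$ by at most $\omega_j$, so the sequence is tight. The centers are bounded, because each closed half-line ending at $t(m_j)$ has $m_j$-mass greater than $1/4$. Pass to a subsequence along which $t(m_j)\to t$ and $m_j\to m_0$ weakly. Then $m_0$ is symmetric and unimodal about $t$, and $m_0[x,\infty)\ge1/2$. Also $m_0(I)\le F(I)$ for open intervals, so $m_0\le F$.

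Let $K$ be a compact interval centered at $t$ and containing $[x-1,x]$. Obtain $m$ from $m_0$ by raising its density on $K$ to $\min_Kh$ wherever it is smaller. Then $m$ is symmetric and unimodal, $m\le F$, and $m(x',\infty)>1/2$ for all $x'<x$. Now (3.7) follows from (2.2).

In particular $L(F,\eta)\downarrow L(F)$ as $\eta\downarrow0$, and by reflection $U(F,\eta)\uparrow U(F)$. Almost surely, $D_n\le\eta_n$ for all large $n$ and $\tilde X\to\xi\in[L(F),U(F)]$. By (3.1) the endpoints of $J_n$ converge to $L(F)$ and $U(F)$. Together with (3.5), this gives $T_n\to T(F)$.

(iii) Optimality. Apply the definition of a minimax estimator to the representations of $F$ given by two components which nearly attain the supremum and the infimum in (2.3). It shows that the distance from $S_n$ to $[L(F),U(F)]$ tends to 0 in probability. This implies (3.4).

(iv) The median. Suppose $\xi>0$, the other case being similar. Then $T(F)=\max(0,L(F))$, and we must exclude $L(F)=\xi$.

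If $L(F)=\xi$, then (3.7) provides a component $m\le F$ with $m[\xi,\infty)\ge1/2$. Since $\xi\le b<z$, $F$ has no atom at $\xi$, and so $m=F$ on $[\xi,\infty)$. The density of $m$ is thus strictly decreasing on $(\xi,z)$, which forces $t(m)\le\xi$. By symmetry $m(-\infty,2t(m)-\xi]=1/2$. As $m\le F$, we obtain $t(m)=\xi$ and $m=F$. But the density of $F$ is strictly decreasing on $(0,\xi)$, so $F$ is not unimodal about $\xi$. □

REMARK. Suppose that (3.3) holds and $L(F)<\theta<U(F)$. Then $T_n$ has the familiar limit law of least trimmed squares:

$$\sqrt n\,(T_n-\theta)\to N\left(0,\ \frac{\int_{-\lambda}^{\lambda}y^2h(y)\,dy}{\{1-\alpha-2\lambda h(\lambda)\}^2}\right),\qquad\text{where }\mu(-\lambda,\lambda)=1-\alpha. \tag{3.8}$$

Indeed, $T_n=W_n$ for large $n$, and the radius $r_n$ of the retained set at $W_n$ tends to $\lambda<z$. Put $\psi_{x,r}(y)=(y-x)1\{|y-x|\le r\}$. The fixed point equation gives $\int\psi_{W_n,r_n}\,dF_n=O(1/n)$ almost surely. For $(x,r)$ near $(0,\lambda)$, these functions form a bounded Donsker class which is continuous in $L_2(F)$. The integral $\int\psi_{x,r}\,dF$ vanishes at $x=0$. Its derivative in $x$ is continuous and equals $2\lambda h(\lambda)-(1-\alpha)<0$ at $(0,\lambda)$. Hence

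$$\{1-\alpha-2\lambda h(\lambda)+o_P(1)\}\sqrt n\,W_n=\sqrt n\int\psi_{0,\lambda}\,dF_n+o_P(1),$$

which yields (3.8).

**4. Comparisons.** Let $G$ be regular and $\varepsilon>0$. Let $\mathscr H_z^+$ consist of the distributions concentrated on $[\theta+z,\infty)$. For $z>b$ put

$$\beta(z)=\sup_{H\in\mathscr H_z}|T(F)-\theta|,\qquad\beta^+(z)=\sup_{H\in\mathscr H_z^+}|T(F)-\theta|.$$

By Proposition 3.2, these are the least worst-case biases that a minimax estimator can have over the two classes, and $T_n$ attains them. They are evaluated in Section 5, where the corresponding value for $z\le b$ is shown to be $b$. Table 1 gives the normal case.

TABLE 1. *Worst asymptotic bias under contamination at distance at least $z$, for $G=N(0,1)$ and $\varepsilon=0.1$*

| $z$ | $\le b$ | 1.0 | 1.5 | 1.75 | 2.0 | 2.5 | 3.0 |
|---|---|---|---|---|---|---|---|
| Median | 0.1397 | 0.1397 | 0.1397 | 0.1397 | 0.1397 | 0.1397 | 0.1397 |
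| $T_n$, two-sided | 0.1397 | 0.1378 | 0.0975 | 0.0470 | 0.0215 | 0.0037 | 0.0005 |
| $T_n$, one-sided | 0.1397 | 0.1378 | 0.0975 | 0 | 0 | 0 | 0 |

The one-sided value is 0 for $z\ge1.69$. The table refers to (3.2). It also holds for the fixed value $\alpha=0.2$ when $z\ge1.76$, since (3.3) is then satisfied.

The median gains nothing from the remoteness of the contamination. The ordinary trimmed mean which removes 10% from each side has bias $0.213$ under remote one-sided contamination. The estimator $\tilde X_{0.2}$ lowers this to $0.055$, but its bias is $0.24$ when $H$ is a point mass at $1.37$. Thus $T_n$ has a smaller worst case than $\tilde X_{0.2}$ and also a smaller bias under remote contamination.

Two limitations should be kept in mind. The contaminating distributions in Kim's tables put some mass near $\theta$, so they are covered by Proposition 3.1 but not by Proposition 3.2; see, however, the remark in Section 5. Also, the gains are asymptotic. At Kim's sample size $n=20$ we have $\eta_n>1/2$, and $T_n$ is simply the sample median.

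**5. Least bias for distant contamination.** Throughout this section $G$ is regular and $0<\varepsilon<1/2$. For $z>b$ and $0\le x\le t\le z$, define

$$R(t,x)=\min\left\{\int_t^{2t-x}h(\min(y,z))\,dy,\ \ \mu(t,2t-x)+\varepsilon\right\}.$$

For $t<z$ define

$$Q(t)=\min\{\varepsilon,\ \varepsilon/2+th(z)\},\qquad Q^+(t)=\min\{\varepsilon,\ 2th(z)\},$$

and put $Q(z)=Q^+(z)=\varepsilon$. Finally let

$$V(t,x)=\mu(t,\infty)+Q(t)+R(t,x),\qquad A(x)=\max_{x\le t\le z}V(t,x), \tag{5.1}$$

and define $V^+$ and $A^+$ in the same way with $Q^+$ in place of $Q$.

PROPOSITION 5.1. *If $z>b$, then $\beta(z)$ is the unique root of $A(x)=1/2$, it satisfies $0<\beta(z)<b$, and $\beta^+(z)=\min\{x\ge0;\ A^+(x)\le1/2\}$. Under* (3.2) *or* (3.3),

$$\sup_{H\in\mathscr H_z}P\bigl(|T_n-\theta|>\beta(z)+\delta\bigr)\to0\quad\text{for all }\delta>0, \tag{5.2}$$

*and the same holds with $\mathscr H_z^+$ and $\beta^+(z)$. If $z\le b$, there is $H\in\mathscr H_z^+$ under which every minimax estimator converges in probability to $\theta+b$.*

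PROOF. We show that $V(t,x)$ is the largest mass which a symmetric unimodal measure $m\le F$ with center $t$ can place to the right of $x$, as $H$ varies over $\mathscr H_z$.

(i) Upper bound. Fix $0\le x<z$. Let $F_j=\mu+\varepsilon H_j$ with $H_j\in\mathscr H_z$. Let $\omega_j\to0$, and let $m_j\in\mathscr M(F_j,\omega_j)$ have centers $t_j>x$ with $t_j\to t\le\infty$. We prove

$$\limsup_j m_j(x,\infty)\le V(\min(t,z),x), \tag{5.3}$$

and the same inequality with $V^+$ when $H_j\in\mathscr H_z^+$. We use repeatedly that $m_j(I)\le\mu(I)+\varepsilon+\omega_j$ for every interval $I$, and that the term $\varepsilon$ may be dropped when $I\subset(-z,z)$.

Suppose first that $t<z$, and let $k_j$ be the density of $m_j$. For small $\delta$ and large $j$,

$$\delta k_j(z)\le m_j(z-\delta,z)\le\delta h(z-\delta)+\omega_j.$$

Hence $k_j(z)\le h(z)+o(1)$. By symmetry, $m_j(x,t_j)=m_j(t_j,2t_j-x)$. Bounding the last mass directly, and also by splitting the interval at $z$, we get

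$$m_j(x,t_j)\le R(t,x)+o(1). \tag{5.4}$$

Next, $m_j[t_j,\infty)\le\mu(t,\infty)+\varepsilon+o(1)$ and $m_j[t_j,z)\le\mu(t,z)+o(1)$. By symmetry and unimodality,

$$m_j[z,\infty)=m_j(-\infty,2t_j-z]\le m_j(-\infty,-z]+2t_jk_j(z). \tag{5.5}$$

In the one-sided case $m_j(-\infty,-z]\le\mu(z,\infty)+\omega_j$, so that

$$m_j[z,\infty)\le\mu(z,\infty)+2th(z)+o(1).$$

In the two-sided case $m_j(-\infty,-z]+m_j[z,\infty)\le2\mu(z,\infty)+\varepsilon+2\omega_j$. Combining this with (5.5) gives

$$m_j[z,\infty)\le\mu(z,\infty)+\varepsilon/2+th(z)+o(1).$$

Therefore $m_j[t_j,\infty)\le\mu(t,\infty)+Q(t)+o(1)$, with $Q^+$ in the one-sided case. Adding (5.4) proves (5.3).

Now suppose $t\ge z$, and fix a small $\delta>0$. For large $j$ we have $t_j>z-\delta$, so $k_j$ is nondecreasing to the left of $z-\delta$. Comparison with the interval $(z-2\delta,z-\delta)$ gives

$$m_j(x,z-2\delta)\le(z-x)h(z-2\delta)+o(1).$$

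The mirror image of $(x,z-2\delta)$ about $t_j$ lies to the right of $z$ and is shorter than $z-x$. Hence also

$$m_j(x,z-2\delta)\le\mu(z,2z-x)+\varepsilon+o(1).$$

Finally $m_j[z-2\delta,\infty)\le\mu(z-2\delta,\infty)+\varepsilon+o(1)$. Letting $\delta\downarrow0$ proves (5.3).

(ii) Attainment. We construct $m$ with density $k(|y-t|)$. Let $k_0(s)=h(t+s)$. For $t<z$ put

$$k_1(s)=\begin{cases}h(t+s),&0\le s\le z-t,\\ h(z),&z-t\le s\le z+t,\\ h(s-t),&s\ge z+t.\end{cases}$$

This function is nonincreasing, $k_0(s)\le k_1(s)\le h(t-s)$, and $\int_0^\infty(k_1-k_0)=2th(z)$. There are three cases.

1. If $2th(z)\ge\varepsilon$, take $k=k_1$ up to a point $s_0\le\infty$ and $k=k_0$ after it, where $\int(k-k_0)=\varepsilon$.
2. If $2th(z)<\varepsilon$ and the problem is one-sided, take $k=k_1$.
3. If $2th(z)<\varepsilon$ and the problem is two-sided, prolong the flat part of $k_1$ beyond $z+t$ until $\int(k-k_1)=\varepsilon/2-th(z)$.

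In the first two cases $(m-\mu)^+$ has mass at most $\varepsilon$ and is carried by $[z,\infty)$. In the third it has mass $\varepsilon/2+th(z)$ on $[z,\infty)$ and mass $\varepsilon/2-th(z)$ on $(-\infty,-z]$.

For $t=z$, take $k=h(z)$ on $(0,s_0)$ and $k=k_0$ afterwards. Here $s_0$ is the largest number in $[0,z-x]$ for which $\int(k-k_0)\le\varepsilon$. Give $m$ an atom of mass $\varepsilon-\int(k-k_0)$ at $z$. Then $(m-\mu)^+$ has mass $\varepsilon$ and is carried by $[z,\infty)$.

In every case $m\le\mu+\varepsilon H$ for some $H$ in the required class, and $m(x,t)=R(t,x)$. Also $m[t,\infty)=\mu(t,\infty)+Q(t)$, with $Q^+$ in the one-sided problem. So $m(x,\infty)$ equals $V(t,x)$ or $V^+(t,x)$.

(iii) Conclusion. The functions $A$ and $A^+$ are continuous and strictly decreasing on $[0,z)$, and $A^+\le A$. If $A(x)>1/2$, part (ii) and (2.2) give an $H\in\mathscr H_z$ with $L(F)>x$. If $A(x)<1/2$, part (i) gives an $\omega>0$ such that $L(F,\omega)\le x$ for all $H\in\mathscr H_z$. The same statements hold for $A^+$ and $\mathscr H_z^+$.

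Put $\ell(t)=\mu(0,t)-\mu(t,2t)$. For small $t$,

$$V(t,0)=1/2+th(z)-\ell(t).$$

Since $\ell(t)=o(t)$, we have $A(0)>1/2$.

Next note that $\mu(0,b)=\varepsilon/2$ and $\mu(b,\infty)=1/2-\varepsilon$. For $b<t\le z$ we have $R(t,b)\le(t-b)h(t)<\mu(b,t)$, so $V(t,b)<1/2$. Also $Q(b)<\varepsilon$, because $bh(z)<\mu(0,b)$. Hence $A(b)<1/2$.

Now $|T(F)|=\max\{0,L(F),-U(F)\}$. The class $\mathscr H_z$ is invariant under reflection, while on $\mathscr H_z^+$ we have $U(F)\ge\xi>0$. The formulas for $\beta$ and $\beta^+$ follow.

On $D_n\le\eta_n$ we have $T_n\le\max\{W_n,L(F,2\eta_n)\}$. With (3.5) and reflection, this gives (5.2). In the one-sided case the lower bound on $T_n$ follows instead from $T_n\ge\min(W_n,\tilde X)$, since $\tilde X>0$ for large $n$, uniformly in $H$.

For $z\le b$ we use Huber's example. Let $\varepsilon H$ have density $\{h(y-2b)-h(y)\}^+$. It is carried by $(b,\infty)$ and has mass $\mu(-b,b)=\varepsilon$. Both $\mu$ and its translate by $2b$ belong to $\mathscr M(F)$, so $L(F)=U(F)=b$. □

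REMARK. Under (3.3) the exclusion of contamination from the center need not be exact. For each $\delta>0$ there is $\omega>0$ such that (5.2) holds with the supremum over all $H$ satisfying $H(\theta-z,\theta+z)\le\omega$. To see this, move that mass to $\theta+z$. On $D_n\le\eta_n$, the empirical distribution is within $\eta_n+\omega$ of the modified $F$ on all intervals. For fixed $\alpha$ and small $\omega$, the proofs of (3.5) and (5.2) apply with this bound in place of $\eta_n$.

PROPOSITION 5.2. *For all sufficiently large $z$ we have $\beta^+(z)=0$, and $L(F)<\theta<U(F)$ for every $H\in\mathscr H_z^+$. If $g(0)-g(y)\sim\kappa y^q$ as $y\downarrow0$, with $\kappa,q>0$, then for fixed $\varepsilon$,*

$$\beta(z)\sim\frac q{q+1}\,\frac{g(z)}{g(0)}\left\{\frac{g(z)}{(2^{q+1}-2)\kappa}\right\}^{1/q}\quad\text{as }z\to\infty. \tag{5.6}$$

*In particular, $\beta(z)\sim\frac2{3\sqrt3}e^{-3z^2/4}$ for $G=N(0,1)$.*

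PROOF. Since $h$ is decreasing and integrable on $(0,\infty)$, $zh(z)\to0$. Hence

$$V(z,0)=V^+(z,0)\le\mu(z,\infty)+\varepsilon+zh(z)\to\varepsilon<1/2. \tag{5.7}$$

For $t<z$ we have $R(t,x)\le\mu(t,2t)+th(z)$, and so

$$V^+(t,0)\le(1-\varepsilon)/2+3zh(z),\qquad V(t,x)\le1/2-\ell(t)+2zh(z). \tag{5.8}$$

Thus $A^+(0)<1/2$ for large $z$, and $\beta^+(z)=0$.

For such $z$ and $H\in\mathscr H_z^+$, consider a component $m\le F$. If its center is positive, then $m(0,\infty)\le A^+(0)$ by (5.3). Otherwise $m(0,\infty)\le F(-\infty,0)=(1-\varepsilon)/2$ by symmetry. Since $m(x,0]\le\mu(x,0)$ for $-z<x<0$, it follows that $L(F)<0$. Also $U(F)\ge\xi>0$.

The function $\ell$ is strictly increasing and $\ell(0)=0$. By (5.7) and (5.8), the inequality $V(t,x)\ge1/2$ therefore forces $t\le t_z$, where $t_z\to0$. For such $t$ and large $z$,

$$V(t,x)-1/2=th(z)-\ell(t)-\mu(2t-x,2t).$$

Uniformly in this range, $\mu(2t-x,2t)\sim xh(0)$ and

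$$\ell(t)\sim(1-\varepsilon)\kappa(2^{q+1}-2)\,t^{q+1}/(q+1).$$

The maximum of $th(z)-\ell(t)$ is thus asymptotic to $qh(z)t^*/(q+1)$, and it is asymptotically attained at

$$t^*=\{g(z)/((2^{q+1}-2)\kappa)\}^{1/q}.$$

It follows that $\beta(z)=O(g(z)t^*)=o(t^*)$, so the constraint $t\ge x$ in (5.1) has no effect. Solving $A(x)=1/2$ gives (5.6). □

The right side of (5.6) does not involve $\varepsilon$. Under distant one-sided contamination, Proposition 5.2 and (3.8) show that $T_n$ with a fixed $\alpha$ satisfying (3.3) is root-$n$ consistent for $\theta$, although it keeps the maximum bias of the median.

**6. Extension to a larger maximum bias.** Since $\beta(z)>0$ for every $z$, complete rejection of distant contamination on both sides has a price. The classical account of this price is infinitesimal and concerns $M$-estimators. Among those with rejection point $z$, the skipped median has the least gross-error sensitivity, namely $g(0)/\{g(0)-g(z)\}$ times that of the median [Hampel, Ronchetti, Rousseeuw and Stahel (1986), Section 2.6]. We show that the same factor is a lower bound for arbitrary estimators and positive $\varepsilon$.

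For $c>1$, call an estimator *$c$-minimax* if it satisfies the definition in Section 1 with $cb$ in place of $b$. Define $L^c$, $U^c$, $T_n^c$ and $T^c(F)$ by replacing $b(m)$ with $cb(m)$ in (2.3).

PROPOSITION 6.1. *The estimator $T_n^c$ is $c$-minimax. Let $G$ be regular, $\varepsilon>0$ and $z>b$, and assume* (3.2) *or* (3.3). *For each $H\in\mathscr H_z$, $T_n^c\to T^c(F)$ almost surely, and* (3.4) *holds with $T^c(F)$ for every $c$-minimax $S_n$. If*

$$2zg(z)\le(1-1/c)\{G(z)-1/2\}\quad\text{and}\quad\mu(z,\infty)+\varepsilon+zh(z)\le1/2, \tag{6.1}$$

*as is the case for all large $z$, then $T_n^c$ is consistent for $\theta$ under every $H\in\mathscr H_z$. If $c<g(0)/\{g(0)-g(z)\}$, no $c$-minimax estimator has this property.*

PROOF. The arguments of Section 3 apply unchanged once we know that $L^c(F,\eta)\downarrow L^c(F)$. Suppose $\omega_j\to0$ and $m_j\in\mathscr M(F,\omega_j)$ satisfy $t(m_j)-cb(m_j)>y$. The centers are bounded, and hence so are the $b(m_j)$. Along a subsequence, $t(m_j)\to t$ and $b(m_j)\to b^*$. Apply (3.7) with $x_j=t(m_j)-b(m_j)-1/j$. It gives $m\in\mathscr M(F)$ with center $t$ and $b(m)\le b^*$. Hence $L^c(F)\ge y$, as required.

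By (2.2), $L^c(F)\le0$ if and only if $m(t-t/c,\infty)\le1/2$ for every $m\in\mathscr M(F)$ with center $t>0$. Assume (6.1). For $t\ge z$ the inequality follows from (5.3) and (5.7). For $t<z$, we use $\mu(t,t+t/c)\le\mu(0,t)/c$ and $\mu(0,t)/t\ge\mu(0,z)/z$ in (5.3) to get

$$m(t-t/c,\infty)\le1/2-(1-1/c)\mu(0,t)+2th(z)\le1/2.$$

Thus $L^c(F)\le0$. By reflection $U^c(F)\ge0$, so $T^c(F)=0$.

Finally, as $t\downarrow0$,

$$V(t,t-t/c)=1/2+t\{h(z)-(1-1/c)h(0)\}+o(t).$$

If $c<g(0)/\{g(0)-g(z)\}$, this exceeds $1/2$ for small $t$. Part (ii) of the proof of Proposition 5.1 then gives $H\in\mathscr H_z$ with $L^c(F)>0$. Under this $H$, no $c$-minimax estimator converges to 0. □
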